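\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\one}{\boldsymbol{1}}

\title{A Short Proof of Sharp Maximal Inequalities\\ for Independent Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaining bounds for empirical processes are assembled from expected maxima of finitely many averages. Basu and Kuchibhotla (2025) showed that, under a variance bound and a bounded envelope, Bennett's inequality gives the worst-case value of such a maximum up to universal constants, unless the variance is very small. Their lower bound and its later extensions rest on estimates of binomial tails. We give a short, self-contained proof that uses no tail estimate. It is based on random vectors for which the maximum can be computed exactly. The same argument gives the exact worst-case value in the small-variance case, and the correct order for all parameters when the envelope has a finite moment of order $q\ge2$.
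\end{abstract}

\section{Introduction and Motivation}
Let $\bX_1,\ldots,\bX_n$ be independent mean zero random vectors in $\mathbb{R}^p$, with average $\overline{\bX}$. Each step of a chaining argument, and hence much of the theory of empirical risk minimization, requires a bound on
\[
\E\|\overline{\bX}\|_\infty=\E\left[\max_{1\le j\le p}\left|\frac1n\sum_{i=1}^nX_i(j)\right|\right].
\]
Often all that is known is a bound $\sigma^2$ on the variances of the coordinates and a bound $B$ on the envelope $\|\bX_i\|_\infty$, either almost surely or in $L_q$. \citet{BK} asked how large the expectation can then be. Their main result (Theorem 3.4 there) says that, for a bounded envelope, Bennett's inequality and the union bound give the right order whenever $np\sigma^2\gtrsim B^2$. They also proved an upper bound for envelopes in $L_q$ (Theorem 4.3 there), which \citet{Chang} matched from below over a large range of parameters.

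Most of the work lies in the lower bounds. Both papers take coordinates that are independent, or conditionally independent, and show that each is large with probability at least of order $1/p$. This calls for a lower estimate of a binomial tail, which must then be inverted in several regimes.

We use dependent coordinates instead. Draw $\xi_1,\ldots,\xi_k$ independently and uniformly from the $2m$ signed basis vectors of $\mathbb{R}^m$. For each possible outcome $(v_1,\ldots,v_k)$, create a coordinate whose sum is $\sum_l\langle\xi_l,v_l\rangle$. Each of these sums has variance $k/m$, but the one that matches the actual outcome equals $k$. Thus the maximum is not random, and it only remains to choose $k$ and $m$. The case $m=1$ is the classical isometric embedding of $\ell_1^k$ into $\ell_\infty^{2^k}$. Combining it with Khintchine's inequality on $k$ blocks of observations is a familiar device in learning theory; see, for example, \citet{BPS}. The observation made here is that letting $m$ vary captures the logarithmic factor in Bennett's bound, and the small-variance case as well.

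Section~\ref{sec:problem} sets up the problem and states three elementary lemmas. Section~\ref{sec:bounded} deduces the main theorem and compares the proof with earlier ones. Section~\ref{sec:moment} applies the same lemmas to envelopes in $L_q$, and Section~\ref{sec:conclusions} concludes. Proofs that do not follow their statements are in the Supplement. Of these, the main theorem needs only Sections~\ref{pf:lemmas} and~\ref{pf:bennett}.

\section{Problem Description}\label{sec:problem}
Fix integers $n,p\ge1$, an exponent $q\in[2,\infty]$, and $\sigma,B>0$. Following \citet{BK}, let $\cE_q=\cE_q(\sigma,B)$ be the supremum of $\E\|\overline{\bX}\|_\infty$ over all independent mean zero random vectors with
\begin{equation}\label{eq:constraints}
\max_{1\le j\le p}\frac1n\sum_{i=1}^n\E[X_i^2(j)]\le\sigma^2
\quad\text{and}\quad
\left(\frac1n\sum_{i=1}^n\E\|\bX_i\|_\infty^q\right)^{1/q}\le B.
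\end{equation}
When $q=\infty$, the second condition means that $\|\bX_i\|_\infty\le B$ almost surely for every $i$. Let $\cE_q^*\le\cE_q$ be the same supremum over identically distributed vectors. Since $\cE_q(\sigma,B)=\cE_q(\sigma\wedge B,B)$, lower bounds are stated for $\sigma\le B$. The symbols $\gtrsim$ and $\asymp$ hide only universal constants.

Write
\[
r=\frac{\ln(2p)}{n},\qquad \gamma=1-\frac1q,\qquad \Lambda=\frac{B^2}{\sigma^2}\,r^{2\gamma-1},\qquad
U=\begin{cases}\sigma\sqrt r,&\text{if }\Lambda\le e,\\ B(r/\ln\Lambda)^\gamma,&\text{if }\Lambda>e.\end{cases}
\]
This is the parametrization of \citet{Chang}. For the main theorem, one may read $q=\infty$ and $\gamma=1$ throughout.

The first lemma supplies all our upper bounds. Its ingredients are standard: the exponential moment bound of \citet{Bennett}, Jensen's inequality for a maximum \citep[Section 2.5]{BLM}, and one-sided truncation as in \citet{FN}. Let $\phi(s)=e^s-1-s$.

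\begin{lemma}\label{lem:upper}
We have $\cE_q\le\min\{B,\sigma\sqrt{p/n}\}$. If $q<\infty$, then for all $s,K>0$,
\begin{equation}\label{eq:upper}
\cE_q\le\frac{Kr}{s}+\frac{\sigma^2\phi(s)}{Ks}+\frac{B^q}{K^{q-1}}.
\end{equation}
If $q=\infty$, then \eqref{eq:upper} holds with $K=B$ and without the last term.
\end{lemma}

The second lemma is the construction described in the introduction. Call a pair of positive integers $(k,m)$ \emph{admissible} if $k\le n$ and $(2m)^k\le2p$, and set
\[
D(k,m)=\min\left\{B(k/n)^\gamma,\ \sigma\sqrt{mk/n}\right\}.
\]

\begin{lemma}\label{lem:lower}
If $\sigma\le B$ and $(k,m)$ is admissible, then
\[
\cE_q\ge D(k,m),\qquad \cE_q^*\ge\frac1eD(k,m),\qquad \cE_q^*\ge\frac\sigma2\sqrt{\frac kn}.
\]
\end{lemma}

The third lemma chooses the pair and involves no probability.

\begin{lemma}\label{lem:choice}
Let $\sigma\le B$.
\begin{itemize}
\item[(a)] If $\Lambda\le e$, then $\sigma\sqrt{k/n}\ge(B\wedge U)/2$ for some admissible pair $(k,1)$.
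\item[(b)] If $\Lambda>e$ and $4\sigma\sqrt{p/n}\ge Bn^{-\gamma}$, then $D(k,m)\ge(B\wedge U)/4$ for some admissible pair $(k,m)$.
\end{itemize}
\end{lemma}

The three lemmas are proved in Section~\ref{pf:lemmas}. For $\sigma\le B$ they give
\begin{align}
4\sigma\sqrt{p/n}\ge Bn^{-\gamma}\quad&\Longrightarrow\quad \cE_q^*\ge\frac{B\wedge U}{4e},\label{eq:large}\\
\sigma\sqrt{p/n}\le Bn^{-\gamma}\quad&\Longrightarrow\quad \cE_q=\sigma\sqrt{p/n}\le e\,\cE_q^*.\label{eq:small}
\end{align}
Indeed, \eqref{eq:large} combines Lemmas~\ref{lem:lower} and~\ref{lem:choice}, while \eqref{eq:small} combines Lemma~\ref{lem:upper} with Lemma~\ref{lem:lower} for $(k,m)=(1,p)$.

\section{Optimal Bounds for a Bounded Envelope}\label{sec:bounded}
Throughout this section $q=\infty$ and $0<\sigma\le B$, so that $\Lambda=B^2r/\sigma^2$.

\subsection{The size of the Bennett bound}
Let $\Psi(x)=(1+x)\ln(1+x)-x$ for $x\ge0$. \citet{BK} express their bound through
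\[
A=\frac{\sigma^2}{B}\Psi^{-1}(\Lambda)
\quad\text{and}\quad
f(t)=\frac{2p\exp\{-(n\sigma^2/B^2)\Psi(tB/\sigma^2)\}}{\ln(1+tB/\sigma^2)},\quad t>0.
\]
The Bennett bound is\footnote{Theorem 3.4 of \citet{BK} displays only the first expression. For $A>B$ it has to be read as $B$, in line with their Theorems 3.1 and 3.2, because the first expression tends to $-\infty$ as $p\to\infty$.}
\[
\cB=\begin{cases}\min\left\{B,\ A+\dfrac Bn\bigl(f(A)-f(B)\bigr)\right\},&\text{if }A\le B,\\[2mm] B,&\text{if }A>B.\end{cases}
\]

\begin{proposition}\label{prop:bennett}
We have $\cE_\infty\le A\wedge B\le\cB\le5(B\wedge U)$.
\end{proposition}

The reason is that $A$ is exactly the minimum over $s$ of the bound in Lemma~\ref{lem:upper}; see Section~\ref{pf:bennett}.

\subsection{Optimality in the general case}
The following result contains Theorem 3.4 of \citet{BK}. In case (b), that theorem gives only $p\sigma^2/B\lesssim\cE_\infty\lesssim\cB$.

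\begin{theorem}\label{thm:main}
Let $n,p\ge1$ and $0<\sigma\le B$.
\begin{itemize}
\item[(a)] If $n\sigma^2/(\sigma^2+B^2)\ge1/(2p)$, then
\[
\frac{\cB}{55}\le\cE_\infty^*\le\cE_\infty\le\cB.
\]
\item[(b)] If $n\sigma^2/(\sigma^2+B^2)<1/(2p)$, then
\[
\frac{p\sigma^2}{B}\le\sigma\sqrt{\frac pn}=\cE_\infty\le\cB
\quad\text{and}\quad \cE_\infty^*\ge\frac1e\,\cE_\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:bennett} gives $\cE_\infty\le\cB$. In case (a) we have $2np\sigma^2\ge B^2$, so \eqref{eq:large} applies and $\cE_\infty^*\ge(B\wedge U)/(4e)\ge\cB/(20e)\ge\cB/55$. In case (b) we have $np\sigma^2\le(2np-1)\sigma^2<B^2$. Hence \eqref{eq:small} applies, and $p\sigma^2/B\le\sigma\sqrt{p/n}$.
\end{proof}

\subsection{Random vectors with Bernoulli components}
\citet{BK} derive their main theorem from bounds for one particular distribution (Theorem 3.2 there). We did not need those bounds, but they too can be proved without tail estimates. Let $W_i(j)$, for $i\le n$ and $j\le p$, be independent, equal to $B$ with probability $\theta=\sigma^2/(\sigma^2+B^2)$ and to $-\sigma^2/B$ otherwise.

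\begin{theorem}\label{thm:bernoulli}
If $np\theta\ge1/2$ or $A>B$, then $\E\|\overline{\bW}\|_\infty\asymp\cB$. If $np\theta<1/2$, then $\E\|\overline{\bW}\|_\infty\asymp p\sigma^2/B$.
\end{theorem}

The proof, in Section~\ref{pf:bernoulli}, uses the same pairs $(k,m)$. The coordinates play a knockout tournament with $k$ rounds, in groups of $2m$.

\subsection{A comparison with earlier proofs}
The lower bound of \citet{BK} starts from the inequalities of \citet{ZS} for the binomial distribution function. It continues through estimates of Mills' ratio, of $\Psi^{-1}$ and of the Lambert function, in several nested cases. Earlier, \citet{BV} had found the order of the expected maximum for independent Bernoulli coordinates with arbitrary means, also by way of binomial anti-concentration. We do not address unequal means.

The closest later work is \citet[Theorem 2.3]{Chang}, which proves $\cE_q^*\gtrsim B\wedge U$ for $q\ge2$ when $\Lambda\le\max\{e,2p\}$. For $\Lambda\le e$, it relies on a sharp inequality for maxima of Rademacher averages \citep{ChangNotes} and obtains a better constant than ours. For $e<\Lambda\le2p$, it uses Bernoulli arrays with randomly deleted rows, the Zubkov--Serov inequalities and further cases, and obtains the constant $1/640$.

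In the present proof, these estimates are replaced by the exact identity \eqref{eq:identity} below. For identically distributed vectors we need two further facts: the probability that a given label occurs exactly once among $n$ uniform labels, and a fourth moment.

\section{Bounds for an Integrable Envelope}\label{sec:moment}
The lemmas of Section~\ref{sec:problem} also settle the case of finite $q$.

\begin{theorem}\label{thm:moment}
Let $2\le q<\infty$ and $\sigma,B>0$.
\begin{itemize}
\item[(a)] If $\Lambda>1$, then $\cE_q\le3B(r/\ln\Lambda)^{1-1/q}$. If $\Lambda\le e$, then $\cE_q\le5\sigma\sqrt r$.
\item[(b)] If $\sigma\le B$, then
\[
\frac1{11}\min\left\{B,U,\sigma\sqrt{p/n}\right\}\le\cE_q^*\le\cE_q\le5\min\left\{B,U,\sigma\sqrt{p/n}\right\}.
\]
\end{itemize}
Part (b) also holds for $q=\infty$.
\end{theorem}

See Section~\ref{pf:moment} for the proof. Theorem 4.3 of \citet{BK} consists of $\cE_q\lesssim B$ and the two bounds in (a), with unspecified constants. It switches between them at $\Lambda=e^{1-2/q}\in[1,e]$, so it follows from (a) and Lemma~\ref{lem:upper}. \citet[Theorem 2.2]{Chang} switches at $\Lambda=e$, with constants $8$ and $9$. Proposition 2.4 of the same paper shows that $B\wedge U$ can fail to be the right order when $\Lambda>2p$. Part (b) shows that the only correction needed is the term $\sigma\sqrt{p/n}$.

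\section{Conclusions and Future Work}\label{sec:conclusions}
One exponential moment bound and one family of examples determine the worst-case expected maximum, up to universal constants, for all $n,p,\sigma,B$ and $q\in[2,\infty]$. We have not optimized the constants, and \eqref{eq:small} raises the question of which other parameter ranges admit an exact formula. It would also be natural to try the construction under the sub-Weibull conditions of \citet{Chang}, since its envelope takes at most two values.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``A Short Proof of Sharp Maximal Inequalities for Independent Random Vectors''
\end{center}

\section{Proofs of Results in Section~\ref{sec:problem}}\label{pf:lemmas}

\subsection{Proof of Lemma~\ref{lem:upper}}
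The triangle inequality and Jensen's inequality give $\cE_q\le B$. Also, $(\E\|\overline{\bX}\|_\infty)^2\le\E\|\overline{\bX}\|_2^2\le p\sigma^2/n$.

The function $\phi(x)/x^2=\int_0^1(1-u)e^{ux}\,du$ is increasing on $\mathbb{R}$. If $X$ has mean zero, then $Y=X\wedge K$ satisfies $\E Y\le0$, $Y\le K$ and $Y^2\le X^2$. Hence
\[
\E e^{sY/K}\le1+\E\phi(sY/K)\le\exp\left(\phi(s)\E[X^2]/K^2\right).
\]
Let $T$ be the largest of the $2p$ sums $\sum_i\{(\varepsilon X_i(j))\wedge K\}$, where $j\le p$ and $\varepsilon=\pm1$. Bounding a maximum of exponentials by their sum and using independence, we get
\[
e^{s\E T/K}\le\E e^{sT/K}\le2p\exp\left(n\sigma^2\phi(s)/K^2\right).
\]
So $\E T/n$ is at most the sum of the first two terms in \eqref{eq:upper}. Finally,
\[
n\|\overline{\bX}\|_\infty\le T+\sum_{i=1}^n(\|\bX_i\|_\infty-K)_+.
\]
The last sum vanishes if $q=\infty$ and $K=B$. For finite $q$ its mean is at most $nB^q/K^{q-1}$, because $(x-K)_+\le x^q/K^{q-1}$ for $x\ge0$.\qed

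\subsection{Proof of Lemma~\ref{lem:lower}}
Let $V=\{\pm e_1,\ldots,\pm e_m\}$ be the set of signed basis vectors of $\mathbb{R}^m$. Keep one element $v=(v_1,\ldots,v_k)$ from each pair $\{v,-v\}\subset V^k$. This leaves $(2m)^k/2\le p$ elements, which we use to index coordinates. Any remaining coordinates are set to zero.

Let $\xi_1,\ldots,\xi_n$ be uniform on $V$ and let $I_1,\ldots,I_n$ be labels in $\{1,\ldots,n\}$, with all $2n$ variables independent. For $K>0$, define
\[
X_i(v)=K\sum_{l=1}^k\one\{I_i=l\}\langle\xi_i,v_l\rangle
\quad\text{and}\quad Z_l=\sum_{i:\,I_i=l}\xi_i.
\]
The sum $\sum_iX_i(v)=K\sum_l\langle Z_l,v_l\rangle$ is odd in $v$, and each $v_l$ can be optimized separately. Therefore
\begin{equation}\label{eq:identity}
\|\overline{\bX}\|_\infty=\frac Kn\max_{v\in V^k}\sum_{l=1}^k\langle Z_l,v_l\rangle=\frac Kn\sum_{l=1}^k\|Z_l\|_\infty.
\end{equation}
The vectors $\bX_i$ are independent and have mean zero. They satisfy $\E[X_i^2(v)]=K^2\PP(I_i\le k)/m$ and $\|\bX_i\|_\infty=K\one\{I_i\le k\}$. Writing $\rho=n^{-1}\sum_i\PP(I_i\le k)$, we see that \eqref{eq:constraints} holds for
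\[
K=\min\left\{B\rho^{-1/q},\ \sigma\sqrt{m/\rho}\right\}.
\]
The three claims come from three choices of labels.

First take $I_i=i$. Then $\rho=k/n$ and $\|Z_l\|_\infty=1$, so \eqref{eq:identity} equals $Kk/n=D(k,m)$.

Next take $I_i$ uniform on $\{1,\ldots,n\}$. The $\bX_i$ are now identically distributed, and $K$ is unchanged. The label $l$ occurs exactly once with probability $(1-1/n)^{n-1}\ge1/e$. Thus $\E\|Z_l\|_\infty\ge1/e$, and \eqref{eq:identity} has mean at least $D(k,m)/e$.

Finally, replace $m$ by $1$ and take $I_i$ uniform on $\{1,\ldots,k\}$, so that $\rho=1$ and $K=\sigma$. With $\mu=n/k\ge1$, we have $\E Z_l^2=\mu$ and $\E Z_l^4\le\mu+3\mu^2\le4\mu^2$. As in the usual proof of Khintchine's inequality, H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}
\end{equation}
gives $\E|Z_l|\ge\sqrt\mu/2$. Hence \eqref{eq:identity} has mean at least $(\sigma/2)\sqrt{k/n}$.\qed

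\subsection{Proof of Lemma~\ref{lem:choice}}\label{pf:choice}
We use $0\le2\gamma-1\le1$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

\textbf{(a)} Take $k=n\wedge\lfloor\log_2(2p)\rfloor$. If $k<n$, then $k/n\ge r/2$, so $\sigma\sqrt{k/n}\ge U/2$. If $k=n$, then $r\ge\ln2$, so $B^2\le e\sigma^2/\ln2\le4\sigma^2$ and $\sigma\sqrt{k/n}\ge B/2$.

\textbf{(b)} Put $t=\ln(2p)/\ln\Lambda$, so that $B\wedge U=B((t\wedge n)/n)^\gamma$. If $t<1$, the hypothesis gives $D(1,p)\ge Bn^{-\gamma}/4\ge(B\wedge U)/4$. If $t\ge1$, take
\[
k=\lfloor t\wedge n\rfloor\quad\text{and}\quad m=\lfloor\Lambda/2\rfloor.
\]
This pair is admissible because $(2m)^k\le\Lambda^t=2p$. Since $k/n\le t/n\le r$,
\[
4\sigma^2m\ge\sigma^2\Lambda=B^2r^{2\gamma-1}\ge B^2(k/n)^{2\gamma-1}.
\]
Hence $D(k,m)\ge B(k/n)^\gamma/2\ge(B\wedge U)/4$.\qed

\section{Proofs of Results in Section~\ref{sec:bounded}}

\subsection{Proof of Proposition~\ref{prop:bennett}}\label{pf:bennett}
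Let $y=\Psi^{-1}(\Lambda)$. The concave function $s\mapsto sy-\phi(s)$ attains its maximum $\Psi(y)=\Lambda$ at $s=\ln(1+y)>0$. Equivalently, $y=\min_{s>0}(\Lambda+\phi(s))/s$, that is,
\[
A=\min_{s>0}\left\{\frac{Br}{s}+\frac{\sigma^2\phi(s)}{Bs}\right\}.
\]
So $\cE_\infty\le A\wedge B$ by Lemma~\ref{lem:upper}. Take $s=\ln\Lambda$ if $\Lambda>e$, and $s=\sqrt\Lambda$ otherwise. In both cases $\phi(s)\le\Lambda$; in the second this holds because $\phi(s)/s^2\le\phi(\sqrt e)/e<1$. Hence $A\le2Br/s=2U$, which finishes the proof when $A>B$.

Let $A\le B$. The function $f$ is positive and decreasing, and $\Lambda=\Psi(y)\le y\ln(1+y)$. Therefore
\[
0\le\frac Bn\bigl(f(A)-f(B)\bigr)\le\frac{B}{n\ln(1+y)}\le\frac{By}{n\Lambda}=\frac{A}{\ln(2p)}\le\frac32A.
\]
It follows that $A\le\cB\le B\wedge(5U)$.\qed

\subsection{Proof of Theorem~\ref{thm:bernoulli}}\label{pf:bernoulli}
The upper bounds are $\E\|\overline{\bW}\|_\infty\le\cE_\infty\le\cB$ and $\E\|\overline{\bW}\|_\infty\le p\E|W_1(1)|\le2p\sigma^2/B$.

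For the lower bounds, consider a $b\times d$ array of independent copies of $W_1(1)$. Let $R(b,d)$ be the expected range (maximum minus minimum) of its $d$ column sums. The range is a convex function, so it forms a submartingale as rows are added. Thus $R$ is nondecreasing in $b$, and clearly also in $d$. We claim that
\[
R(b+b',dd')\ge R(b,d)+R(b',d').
\]
This is a standard greedy selection. Split the columns into $d'$ groups of size $d$. In each group, select the column with the largest sum over the first $b$ rows. Among the selected columns, the winner is the one with the largest sum over the last $b'$ rows. Ties go to the smallest index. Given the first $b$ rows, these last $d'$ sums are i.i.d.\ with a fixed law, so the winning group is independent of the first $b$ rows. The winner's expected total is therefore the expected maximum for a $b\times d$ array plus that for a $b'\times d'$ array. Applying this also to the negated array proves the claim.

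Let $(k,m)$ be admissible and put $b=\lfloor n/k\rfloor\ge n/(2k)$. The range of $2p$ numbers is at most twice their largest absolute value, so splitting them into two halves gives the first inequality in
\begin{equation}\label{eq:tournament}
4n\,\E\|\overline{\bW}\|_\infty\ge R(n,2p)\ge kR(b,2m).
\end{equation}
The second follows from the claim and monotonicity.

Since $\theta\le1/2$, a row of length $2m$ is constant with probability $\theta^{2m}+(1-\theta)^{2m}\le(1-\theta)^{2m-1}\le e^{-m\theta}$. At the first nonconstant row, the range of the partial column sums is at least $B$. Optional stopping gives $R(b,2m)\ge B(1-e^{-bm\theta})$. As $\theta\ge\sigma^2/(2B^2)$, \eqref{eq:tournament} yields
\begin{equation}\label{eq:bern1}
\E\|\overline{\bW}\|_\infty\gtrsim\min\{Bk/n,\ m\sigma^2/B\}.
\end{equation}
Also $R(b,2)=\E|Z|$, where $Z$ is a sum of $b$ independent symmetric variables bounded by $2B$. With $w=\E Z^2=2b\sigma^2$, we have $\E Z^4\le4B^2w+3w^2$. By \eqref{eq:holder}, $R(b,2)\gtrsim\min\{\sqrt w,w/B\}$, so \eqref{eq:tournament} yields
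\begin{equation}\label{eq:bern2}
\E\|\overline{\bW}\|_\infty\gtrsim\min\{\sigma\sqrt{k/n},\ \sigma^2/B\}.
\end{equation}

If $np\theta<1/2$, then $np\sigma^2<B^2$, and \eqref{eq:bern1} with $(k,m)=(1,p)$ gives $\E\|\overline{\bW}\|_\infty\gtrsim p\sigma^2/B$.

Now suppose that $np\theta\ge1/2$ or $A>B$. Then $x=B^2/\sigma^2\le16np$. This is clear in the first case. In the second, $xr=\Lambda>\Psi(x)\ge x\ln x-x$, so $x<e^{1+r}\le2ep$. Hence Lemma~\ref{lem:choice} applies. If $\Lambda\le e$, use \eqref{eq:bern2} and $\sigma^2/B=U/\sqrt\Lambda\ge U/\sqrt e$. If $\Lambda>e$, use \eqref{eq:bern1}: both pairs chosen in part (b) of Section~\ref{pf:choice} satisfy $Bk/n\ge(B\wedge U)/4$ and $m\sigma^2/B\ge Bk/(16n)$. In either case $\E\|\overline{\bW}\|_\infty\gtrsim B\wedge U\ge\cB/5$.\qed

\section{Proofs of Results in Section~\ref{sec:moment}}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{pf:moment}
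\textbf{(a)} Let $\Lambda>1$. In \eqref{eq:upper}, take $s=\ln\Lambda$ and $K=B(s/r)^{1/q}$. Up to a constant, this is the truncation level of \citet{BK} and \citet{Chang}. The first and third terms both equal $B(r/s)^\gamma$. The ratio of the second term to the first is
\[
\frac{\sigma^2\phi(s)}{K^2r}=\frac{e^{-s}\phi(s)}{s^{2/q}}\le\frac{1-e^{-s}}{s^{2/q}}\le\frac{1\wedge s}{s^{2/q}}\le1.
\]
This proves the first bound. If $\Lambda\le e$, increase $B$ until $\Lambda=e$. This cannot decrease $\cE_q$, and the first bound becomes $3\sqrt e\,\sigma\sqrt r\le5\sigma\sqrt r$.

\textbf{(b)} The upper bound follows from Lemma~\ref{lem:upper} together with (a), or with Proposition~\ref{prop:bennett} when $q=\infty$. For the lower bound, at least one of \eqref{eq:large} and \eqref{eq:small} applies, and $4e<11$.\qed

\end{document}
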